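# Analysis of Aggressive Coarsening in Time Multigrid for DG-Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the time multigrid algorithm of Gander and Neumüller can be coarsened. We consider the initial value problem for $\partial_tu+\lambda u=f$ with $\lambda$ in a sector $|\arg\lambda|\le\vartheta<\pi/2$, discretized on a uniform grid by the discontinuous Galerkin method of degree $p$. The coarse grid has $m$ times larger steps and degree $q\le p$, and we put $\kappa=m/(q+1)$. For a two-grid cycle that contracts uniformly in $\lambda$ and in the number of time steps, a number of damped block Jacobi steps of order $(1+\kappa)^2$ is necessary and sufficient. Averaging undamped steps lowers this to order $1+\kappa$, which no polynomial in the block Jacobi iteration can improve. For $\lambda\ge0$, one damped step suffices if $\kappa$ is below an absolute constant. For $\lambda=0$, fixed $q$ and $m\to\infty$, the convergence factor with one step and damping $1/2$ is $1-\xi_q^2/(2m^2)+o(m^{-2})$, where $\xi_q$ is the first positive zero of the Bessel function $J_{q+1/2}$.

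**Key words.** Multigrid in time, DG-discretizations, aggressive coarsening, Legendre polynomials

**AMS subject classifications.** 65M55, 65L60, 65F10

## 1. Introduction

In a two-level time parallel method the coarse problem is solved sequentially, so one wants as few coarse time steps as possible. Parareal [14] and multigrid reduction in time [6] admit large coarsening factors for parabolic problems, see [10, 5], but their relaxation steps sequentially through an entire coarse interval. The methods that go back to Hackbusch [11] and to Horton and Vandewalle [13] rely on a few smoothing steps instead, and coarsen in time by a factor of at most two.

Gander and Neumüller [8, 9] combined discontinuous Galerkin (DG) time stepping of arbitrary degree with a damped block Jacobi smoother. Their Fourier analysis is for the coarsening factor two at every degree, although the experiments in [8] go up to degree twenty. Chaudet-Dumas, Gander and Pogoželskytė [3] extended the Fourier analysis to the factor four for backward Euler. Rigorous bounds were given by Notay [16] for coarsening in space, and by Gander, Lunet, Ruprecht and Speck [7] for two-level block iterations.

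For elliptic problems, it is known that a very coarse grid can be compensated by polynomial smoothers, see for example [2], or by coarse spaces of high degree [1]. We know of no estimate for the method of [8] that is explicit in the coarsening factor and the degree.

We ask in this paper how large a coarsening factor a given degree permits. Our model problem is
$$\partial_tu+\lambda u=f\quad\text{in }(0,T),\qquad u(0)=u_0,\tag{1.1}$$
where $\lambda$ lies in the closed sector $\Sigma_\vartheta=\{|\arg\lambda|\le\vartheta\}\cup\{0\}$ with $\vartheta<\pi/2$. The grids are uniform and the diagonal blocks are solved exactly. The fine degree is $p$, the coarsening factor is $m$, and the coarse degree is $q\le p$. The answer depends on the number of fine time steps per coarse unknown,
$$\kappa:=\frac{m}{q+1}.$$
With $\nu$ damped Jacobi steps the cycle contracts uniformly if $1+\kappa\le c\sqrt\nu$, and with $\nu$ averaged steps if $1+\kappa\le c\nu$, where $c>0$ depends only on $\vartheta$. Both conditions are sharp in order. Hence, with a bounded number of smoothing steps, the coarsening factor can grow linearly with the degree, and no faster. In particular, the smoother does not have to carry information across a coarse interval.

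The upper bound follows Hackbusch's splitting into a smoothing property and an approximation property [12]. The difficulty lies in the second. The function that the coarse grid has to approximate jumps at every fine node, and the smoother reads the result exactly at these jumps. The usual $hp$ estimates [18] assume regularity inside each time step and do not apply. We prove instead a bound for the DG solution with point sources, uniform in $\lambda$ and without logarithmic factors.

Sections 2 and 3 describe the discretization and the algorithm. Section 4 contains the upper and lower bounds, a multilevel version, and two results for a single smoothing step. Section 5 works out the lowest degrees, and Section 6 lists what remains open.

## 2. Discretization

We rescale time so that the fine step is one, which leaves $\Sigma_\vartheta$ unchanged. Thus $\lambda=0$ represents the limit of small time steps, and $T=N$ is the number of steps. We assume that $m$ divides $N$.

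### 2.1. Linear system

All functions are smooth on each interval $(j,j+1]$ up to its endpoints, and vanish for $t\le0$. Derivatives are taken piecewise, and $[u]_j:=u(j^+)-u(j)$. Let $V_{m,q}$ consist of the functions that lie in $\mathbb P_q$ on each interval $(nm,(n+1)m]$, and put
$$a(u,\phi):=\int_0^N(u'+\lambda u)\bar\phi\,dt+\sum_{j=0}^{N-1}[u]_j\,\bar\phi(j^+).$$
The DG solution of (1.1) is the function $u\in V_{1,p}$ with
$$a(u,\phi)=\int_0^Nf\bar\phi\,dt+u_0\bar\phi(0^+)\qquad\text{for all }\phi\in V_{1,p}.\tag{2.1}$$
This is the block bidiagonal system of [8].

### 2.2. General properties

Let $a_0$ denote the form $a$ for $\lambda=0$. Integration by parts gives
$$a_0(u,\phi)=u(N)\bar\phi(N)-\int_0^Nu\bar\phi'\,dt-\sum_{j=1}^{N-1}u(j)\,\overline{[\phi]_j},\tag{2.2}$$
$$\operatorname{Re}a(u,u)=\tfrac12|u(N)|^2+\tfrac12\sum_{j=0}^{N-1}|[u]_j|^2+\operatorname{Re}\lambda\int_0^N|u|^2\,dt.\tag{2.3}$$
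By (2.3), a discrete solution with zero data has no jumps, so it solves $u'+\lambda u=0$ and vanishes. The DG problem is therefore uniquely solvable in every $V_{m,q}$. One fine step for the homogeneous equation multiplies the initial value by a number $R$, and $|R|\le1$ by A-stability, see [8].

For $s\ge0$ we write $\mathbf u_s:=(u(j-s))_{j=1}^N$, and we call $\mathbf u:=\mathbf u_0$ the nodal vector of $u$. We use the norm
$$\|u\|:=\sup_{0\le s<1}\|\mathbf u_s\|_2=\sup_{s\ge0}\|\mathbf u_s\|_2 .$$
It dominates both $\|\mathbf u\|_2$ and the $L^2(0,N)$ norm. The letter $C$ denotes absolute constants, and $C_\vartheta$ constants that depend only on $\vartheta$.

## 3. Multigrid method

An undamped block Jacobi step for (2.1) maps the error $e$ to $Ge$. On $(j,j+1]$, the function $Ge$ is the DG solution of the homogeneous equation started from $e(j)$. On nodal vectors $G$ acts as $RZ$, where $Z$ is the $N\times N$ lower shift matrix.

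A *polynomial smoother with $\nu$ steps* has the error operator $S=\sigma(G)$, where $\sigma\in\mathbb P_\nu$ and $\sigma(1)=1$. We use
$$\sigma_{\rm J}(z):=\Big(\frac{1+z}2\Big)^\nu,\qquad \sigma_{\rm A}(z):=\frac{z+z^2+\dots+z^\nu}{\nu}.$$
The first is the smoother of [8] with damping $1/2$, the value found there for small time steps. The second returns the mean of $\nu$ undamped iterates.

The coarse space is $V_{m,q}\subset V_{1,p}$, with $m\ge2$ and $q\le p$. Its dimension is $N/\kappa$. Prolongation is the inclusion, restriction is its transpose, and the coarse matrix is the DG matrix on $V_{m,q}$. The coarse grid correction then maps $e$ to $(I-\Pi)e$, where $\Pi e\in V_{m,q}$ is defined by
$$a(\Pi e,\phi)=a(e,\phi)\qquad\text{for all }\phi\in V_{m,q}.$$
For $m=2$ and $q=p$ this is the correction used in [8].

The two-grid operator is
$$M:=(I-\Pi)S .$$
After the first cycle all errors lie in $W:=\ker\Pi$, and $\|M\|_W$ denotes the operator norm on $(W,\|\cdot\|)$. The operator $M$ with $S=S_1S_2$ also governs the cycle with pre-smoother $S_1$ and post-smoother $S_2$, because
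$$\big(S_2(I-\Pi)S_1\big)^{k+1}=S_2M^k(I-\Pi)S_1 .$$

## 4. Convergence analysis

### 4.1. Smoothing analysis

For $d\in\mathbb C^N$, let $v_{m,q}(d)\in V_{m,q}$ be the DG solution with point sources $d_j$ at the fine nodes,
$$a(v_{m,q}(d),\phi)=\sum_{j=1}^{N-1}d_j\,\bar\phi(j^+)\qquad\text{for all }\phi\in V_{m,q}.\tag{4.1}$$

**Lemma 4.1.** *Write $\sigma(z)=\sigma(0)+z\tilde\sigma(z)$. Let $e\in W$, or let $e\in V_{1,p}$ be arbitrary if $\sigma(0)=0$. Then*
$$Me=\sigma(0)e+v_{1,p}(d)-v_{m,q}(d),\qquad d:=(I-RZ)\tilde\sigma(RZ)\mathbf e .$$

*Proof.* Let $u=\tilde\sigma(G)e$, so that $Me=\sigma(0)e+(I-\Pi)Gu$. The local problems that define $Gu$ use the initial values $u(j)$ in place of $(Gu)(j)=Ru(j-1)$. Adding them gives
$$a(Gu,\phi)=\sum_{j=1}^{N-1}\big(u(j)-Ru(j-1)\big)\bar\phi(j^+)\qquad\text{for all }\phi\in V_{1,p}.$$
Hence $Gu=v_{1,p}(d)$ and $\Pi Gu=v_{m,q}(d)$. ∎

**Lemma 4.2.** *The vector $d$ of Lemma 4.1 satisfies $\|d\|_2\le3\nu^{-1/2}\|\mathbf e\|_2$ for $\sigma_{\rm J}$, and $\|d\|_2\le2\nu^{-1}\|\mathbf e\|_2$ for $\sigma_{\rm A}$.*

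*Proof.* The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. Since $|R|\le1$, it suffices by the maximum principle to bound $(1-z)\tilde\sigma(z)$ for $z=e^{2i\alpha}$. For $\sigma_{\rm J}$ its modulus is at most
$$2|\sin\alpha|\,|\cos\alpha|^\nu+2^{1-\nu}\le2(\nu+1)^{-1/2}+2^{1-\nu}\le3\nu^{-1/2}.$$
For $\sigma_{\rm A}$ it equals $(1-z^\nu)/\nu$. ∎

### 4.2. Coarse grid analysis

Let $P_n$ be the Legendre polynomials, with $P_{-1}=0$. Put $U_n:=P_{n+1}-P_{n-1}$ and $\tilde x:=\sqrt{1-x^2}$. Then $\int_{-1}^xP_n=U_n(x)/(2n+1)$ for $n\ge1$. We use the classical bounds [19, §§7.21, 7.3, 7.33]
$$|P_n(x)|\le1,\qquad \tilde x\,P_n(x)^2\le\frac C{n+1},\qquad U_n(x)^2\le\frac C{n+1}\qquad(|x|\le1).\tag{4.2}$$

Let $K(x,y):=\sum_{n\le q}(n+\frac12)P_n(x)P_n(y)$ be the reproducing kernel of $\mathbb P_q$. With the convention $\operatorname{sgn}0=-1$, define
$$b_n(x,y):=P_{n+1}(x)P_n(y)-P_n(x)P_{n+1}(y),\qquad F(x,y):=\operatorname{sgn}(x-y)-\sum_{n<q}b_n(x,y).$$
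Termwise integration gives
$$k(x,y):=\int_{-1}^xK(t,y)\,dt-\mathbf 1_{x>y}=\tfrac12\big(P_{q+1}(x)P_q(y)-F(x,y)\big),\tag{4.3}$$
$$r(x):=1-\int_{-1}^xK(t,-1)\,dt=\tfrac{(-1)^q}2\big(P_q(x)-P_{q+1}(x)\big).\tag{4.4}$$
We compare $F$ with the Hilbert kernel, an idea that Pollard [17] used for $K$.

**Lemma 4.3.** *On $[-1,1]^2$ we have $|F|\le1$. Moreover, there are functions $f_l$ with $\sum_l\|f_l\|_\infty^2\le C/(q+1)$ and signs $\epsilon_l$ such that*
$$\Big|F(x,y)-\sum_l\epsilon_l\frac{f_l(x)f_l(y)}{x-y}\Big|\le|P_q(x)P_q(y)|\qquad(x\ne y).\tag{4.5}$$

*Proof.* Since $F(x,x)=-1$, let $x\ne y$, and put $z=xy+\tilde x\tilde y\cos\alpha\in[-1,1)$. The product formula and the Christoffel–Darboux formula [21, Chapter 18] state that
$$P_l(x)P_l(y)=\frac1\pi\int_0^\pi P_l(z)\,d\alpha,\qquad b_n(x,y)=\frac{x-y}{n+1}\sum_{l\le n}(2l+1)P_l(x)P_l(y).$$
Applying the second formula both at $(x,y)$ and at $(1,z)$, we find
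$$b_n(x,y)=\frac{x-y}\pi\int_0^\pi\frac{P_n(z)-P_{n+1}(z)}{1-z}\,d\alpha .$$
Because
$$(1-xy)^2-\tilde x^2\tilde y^2=(x-y)^2,\tag{4.6}$$
we have $\frac1\pi\int_0^\pi(1-z)^{-1}d\alpha=|x-y|^{-1}$. Summing over $n<q$ therefore gives
$$F(x,y)=\frac{x-y}\pi\int_0^\pi\frac{P_q(z)}{1-z}\,d\alpha,$$
and $|F|\le1$ follows.

For the second claim, put
$$B_n:=(1-xy)P_n(x)P_n(y)+\frac{n^2}{(2n+1)^2}U_n(x)U_n(y).$$
The three-term recurrence gives $P_{n+1}-xP_n=\frac n{2n+1}U_n$ and $xP_{n+1}-P_n=\frac{n+2}{2n+3}U_{n+1}$. With $Q:=P_n(x)P_n(y)+P_{n+1}(x)P_{n+1}(y)$, we obtain
$$\begin{aligned}B_n&=Q-yP_{n+1}(x)P_n(y)-xP_n(x)P_{n+1}(y),\\ B_{n+1}+\frac{U_{n+1}(x)U_{n+1}(y)}{2n+3}&=Q-xP_{n+1}(x)P_n(y)-yP_n(x)P_{n+1}(y).\end{aligned}$$
The first line minus the second is $(x-y)b_n$. Parseval's identity for the indicator functions of $[-1,x]$ and $[-1,y]$ reads
$$|x-y|=B_0-\sum_{n\ge1}\frac{U_n(x)U_n(y)}{2n+1}.$$
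Subtracting the telescoping sum of $(x-y)b_n$ over $n<q$ yields
$$(x-y)F(x,y)=B_q-\sum_{n>q}\frac{U_n(x)U_n(y)}{2n+1}.$$
By (4.6) we have $0\le1-xy-\tilde x\tilde y\le|x-y|$. So (4.5) holds if the $f_l$ are $\tilde xP_q$, $\frac q{2q+1}U_q$ and $U_n/\sqrt{2n+1}$ for $n>q$. The bound on their norms follows from (4.2). ∎

We now sample these kernels. Let $m\ge1$, $h=2/m$ and $0\le s<1$, and put
$$y_j:=-1+jh,\qquad x_i:=y_i-sh,\qquad \delta(s):=\min\{1,\kappa/s\}^{1/2},\quad\delta(0):=1 .$$
Let $\mathsf A(s)$ be the matrix with entries $k(x_i,y_j)$, for $1\le i\le m$ and $1\le j\le m-1$. Let $\mathsf D(s)$ be the matrix of the same size whose only nonzero entries are $\mathsf D_{jj}(s):=-\frac12F(x_j,y_j)$.

**Lemma 4.4.** *We have $\mathsf D_{jj}(0)=\frac12$ and $|\mathsf D_{jj}(s)|\le\min\{\frac12,C\delta(s)\}$. Furthermore,*
$$\|\mathsf A(s)-\mathsf D(s)\|_2\le C\big(\kappa+\delta(1-s)\big),\qquad \sum_{i=1}^mr(x_i)^2\le C\big(\kappa+\delta(1-s)^2\big).$$

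*Proof.* We have $\sum_{j=1}^{m-1}1/\tilde y_j\le Cm$, and $1/\tilde x_i\le1/\tilde y_{i-1}+1/\tilde y_i$ for $1<i<m$. Hence (4.2) gives
$$\sum_{j=1}^{m-1}P_q(y_j)^2\le C\kappa,\qquad\sum_{i=1}^mP_n(x_i)^2\le2+C\kappa\quad(n=q,q+1).\tag{4.7}$$
Since $x_i-y_j=(i-j-s)h$, Lemma 4.3 shows for $s>0$ that
$$|F(x_j,y_j)|\le\min\{1,\;C\kappa/s+C\sqrt\kappa\}\le C\delta(s).$$
Together with $F(y_j,y_j)=-1$, this proves the claims on $\mathsf D$. In the same way $|F(x_{j+1},y_j)|\le C\delta(1-s)$, which bounds the contribution of $F$ on the subdiagonal.

For $i-j\notin\{0,1\}$ we use (4.5). Let $\mathsf H$ have the entries $(i-j-s)^{-1}$ in these positions, and zeros elsewhere. By Hilbert's inequality, the matrix $((i-j)^{-1})_{i\ne j}$ has norm at most $\pi$. Also $\sum_{n\ne0,1}|(n-s)^{-1}-n^{-1}|\le2$, so $\|\mathsf H\|_2\le\pi+3$. The sum in (4.5) thus contributes a matrix of norm at most
$$h^{-1}\|\mathsf H\|_2\sum_l\|f_l\|_\infty^2\le C\kappa .$$
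The remainder in (4.5) and the first term in (4.3) are bounded entrywise by $(|P_q(x_i)|+|P_{q+1}(x_i)|)\,|P_q(y_j)|$. By (4.7), their Frobenius norm is at most $C(\kappa+\sqrt\kappa)$. Since $\sqrt\kappa\le\kappa+\delta(1-s)$, the bound on $\mathsf A-\mathsf D$ follows.

Finally, $P_q-P_{q+1}=(1-x)P_q-\frac q{2q+1}U_q$. So (4.2) and (4.4) give
$$r(x)^2\le\min\big\{1,\;C(q+1)^{-1}(1+x)^{-1/2}\big\}.$$
As $1+x_i=(i-s)h$, the terms with $i\ge2$ sum to at most $C\kappa$, and the first term is at most $C\delta(1-s)^2$. ∎

We can now prove the approximation property.

**Theorem 4.5.** *Let $\lambda\in\Sigma_\vartheta$, $m\ge1$ and $q\ge0$. Let $w(t):=\sum_{1\le j<t}d_je^{-\lambda(t-j)}$ be the exact solution for the point sources $d$. Then*
$$\|v_{m,q}(d)-w\|\le C_\vartheta(1+\kappa)\|d\|_2 .$$

*Proof.* Put $v=v_{m,q}(d)$, $\eta=v-w$ and $\beta_n=[\eta]_{nm}$. The function $w$ also satisfies the equations (4.1), so $a(\eta,\phi)=0$ for $\phi\in V_{m,q}$.

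Let $x\in(-1,1]$ be the affine coordinate on the coarse interval $(nm,(n+1)m]$. Testing (4.1) with polynomials supported on this interval shows that
$$(v'+\lambda v)\,dt=\Big(\sum_{j=1}^{m-1}d_{nm+j}K(x,y_j)-\beta_nK(x,-1)\Big)dx .$$
On this interval we define
$$\chi:=\sum_{j=1}^{m-1}d_{nm+j}\,k(x,y_j)+\beta_n\,r(x).\tag{4.8}$$
The last term is the lifting of a jump by a Radau polynomial, known from a posteriori error analysis [15].

By (4.3) and (4.4), we have $\chi'=\eta'+\lambda\eta$ between the fine nodes. The function $\chi$ starts with the value $\beta_n$, jumps by $-d_{nm+j}$ at the interior nodes, and ends with the value zero. Hence $[\chi]_j=[\eta]_j$ for all $j$. So $\eta-\chi$ is continuous and solves $(\eta-\chi)'+\lambda(\eta-\chi)=-\lambda\chi$, that is,
$$\eta(t)=\chi(t)-\int_0^\infty\lambda e^{-\lambda s}\chi(t-s)\,ds.\tag{4.9}$$
With $b:=1+1/\cos\vartheta$, Minkowski's inequality gives $\|\eta\|\le b\|\chi\|$. Lemma 4.4, applied on each coarse interval, gives
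$$\|\chi\|\le C(1+\kappa)\|d\|_2+C\sqrt{1+\kappa}\,\|\beta\|_2.\tag{4.10}$$

It remains to bound $\beta$. We have $a(\eta,\eta)=-a(\eta,w)=-a_0(\chi,w)$. Using (2.2), $\chi(N)=0$ and $w'=-\lambda w$, we obtain
$$a(\eta,\eta)=\sum_{j=1}^{N-1}\bar d_j\Big(\chi(j)-\int_0^{N-j}\bar\lambda e^{-\bar\lambda s}\chi(j+s)\,ds\Big).$$
By (2.3), it follows that $\frac12\|\beta\|_2^2\le b\|d\|_2\|\chi\|$. We insert this in (4.10) and apply Young's inequality to get
$$\|\chi\|\le Cb(1+\kappa)\|d\|_2,\qquad\|\beta\|_2\le Cb\sqrt{1+\kappa}\,\|d\|_2,\tag{4.11}$$
and the theorem follows. ∎

### 4.3. Two-grid analysis

**Theorem 4.6 (Upper bound).** *For all $\lambda\in\Sigma_\vartheta$, $p\ge q\ge0$, $m\ge2$, $\nu\ge1$ and all $N$ divisible by $m$,*
$$\|M\|_W\le C_\vartheta\frac{1+\kappa}{\sqrt\nu}\quad\text{for }\sigma_{\rm J},\qquad\qquad\|M\|_W\le C_\vartheta\frac{1+\kappa}{\nu}\quad\text{for }\sigma_{\rm A}.$$
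*For $\sigma_{\rm A}$ we also have $\|Me\|\le C_\vartheta(1+\kappa)\nu^{-1}\|\mathbf e\|_2$ for every $e\in V_{1,p}$.*

*Proof.* We apply Theorem 4.5 to the pairs $(m,q)$ and $(1,p)$. The exact solution is the same for both, so
$$\|v_{1,p}(d)-v_{m,q}(d)\|\le C_\vartheta(1+\kappa)\|d\|_2.\tag{4.12}$$
The claims follow from Lemmas 4.1 and 4.2, since $\sigma_{\rm J}(0)=2^{-\nu}$ and $\sigma_{\rm A}(0)=0$. ∎

**Corollary 4.7.** *Theorem 4.6 also holds for the system $\partial_tu+Au=f$, if the matrix $A$ has its numerical range in $\Sigma_\vartheta$. The constant still depends only on $\vartheta$.*

*Proof.* Put $g=(I-\Pi)G\tilde\sigma(G)e$, so that $Me=\sigma(0)e+g$. For fixed $s$, the map $\mathbf e\mapsto\mathbf g_s$ is a matrix of rational functions of $\lambda$ without poles in $\Sigma_\vartheta$. Its norm is bounded there by (4.12) and Lemma 4.2. For the system, this matrix function is evaluated at $A$. By the theorem of Crouzeix and Palencia [4], which holds for matrix-valued functions, the resulting norm is at most $1+\sqrt2$ times the supremum over the numerical range of $A$. ∎

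The corollary covers the semidiscrete heat equation, uniformly in the spatial mesh.

For the converse, we use a dimension count and the Remez inequality of Tikhonov and Yuditskii [20, Theorem 1.2]. It states the following, for $0<\theta<\pi/2$. If a polynomial of degree at most $\nu$ is bounded by one on the unit circle outside a set of length $4\theta$, then it is bounded by $T_\nu(\sec\theta)$ on the whole circle. Here $T_\nu$ is the Chebyshev polynomial.

**Theorem 4.8 (Lower bound).** *Let $\lambda=0$, $n\ge1$ and $\kappa>n+1$, and put $\theta=\pi(n+1)/(2\kappa)$. Then*
$$\liminf_{N\to\infty}\|M^n\|_W\ge\begin{cases}(\cos\theta)^{n\nu}&\text{for }\sigma_{\rm J},\\ T_\nu(\sec\theta)^{-n}&\text{for every polynomial smoother with $\nu$ steps.}\end{cases}$$
*In particular, if $\|M^n\|_W\le\frac12$ for all $N$, then $\kappa\le C_n\sqrt\nu$ in the first case and $\kappa\le C_n\nu$ in the second, where $C_n$ depends only on $n$.*

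*Proof.* Let $\rho>0$ be smaller than $(\cos\theta)^\nu$ in the first case, and smaller than $1/T_\nu(\sec\theta)$ in the second. The set $E=\{|z|=1:|\sigma(z)|>\rho\}$ is a finite union of arcs, and its length exceeds $4\theta$. For $\sigma_{\rm J}$ this holds because $|\sigma_{\rm J}(e^{i\alpha})|=|\cos(\alpha/2)|^\nu$. In general it follows from $\sigma(1)=1$ and the Remez inequality.

For large $N$, the set $E$ therefore contains more than $(n+1)N/\kappa+n\nu$ eigenvalues of the cyclic shift $\hat Z$ of size $N$. Consider piecewise constant functions $e$ whose nodal vectors lie in the span of the corresponding eigenvectors. Since $\Pi$ has rank $N/\kappa$, there is such an $e\ne0$ whose last $n\nu$ nodal values vanish and which satisfies
$$\Pi S^ie=0\qquad\text{for }i=0,\dots,n .$$
Then $e\in W$ and $M^ne=S^ne$. As $R=1$, the nodal vector of $S^ne$ is $\sigma(Z)^n\mathbf e=\sigma(\hat Z)^n\mathbf e$. Its norm is at least $\rho^n\|\mathbf e\|_2=\rho^n\|e\|$.

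The last claim follows from $(\cos\theta)^{n\nu}\ge1-n\nu\theta^2/2$, and from $T_\nu(\sec\theta)\le e^{2\nu\theta}$ for $\theta\le1$. ∎

Theorem 4.6 extends to many levels if the cycle index grows logarithmically with $m$.

**Corollary 4.9.** *Let $\lambda\in\Sigma_\vartheta$. Consider any number of levels of degree $p$ with coarsening factor $m$, and an exact solve on the coarsest level. Use $\sigma_{\rm A}$ with $\nu\ge4C_\vartheta(1+m/(p+1))$, where $C_\vartheta$ is the constant of Theorem 4.6, and $\gamma$ recursive calls with $2^\gamma\ge5\sqrt m$. Then each cycle at least halves the norm of the error.*

*Proof.* Let $\|\cdot\|_{(\ell)}$ and $|\cdot|_{(\ell)}$ be the norm $\|\cdot\|$ and the Euclidean norm of the nodal vector on level $\ell$, with the step of that level scaled to one. Each grid is a union of $m$ translates of the next coarser grid. Hence
$$\|u\|_{(\ell)}\le\sqrt m\,\|u\|_{(\ell-1)},\qquad|u|_{(\ell-1)}\le|u|_{(\ell)}\le\|u\|_{(\ell)}.$$
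The error operators satisfy $E_0=0$ and $E_\ell=(I-\Pi)S+E_{\ell-1}^\gamma\Pi S$. We show by induction that $\|E_\ell e\|_{(\ell)}\le\frac12|e|_{(\ell)}$.

The first term contributes at most $\frac14|e|_{(\ell)}$, by Theorem 4.6. Since $|Se|_{(\ell)}\le|e|_{(\ell)}$, we also get $|\Pi Se|_{(\ell-1)}\le\frac54|e|_{(\ell)}$. So the second term contributes at most $\frac54\sqrt m\,2^{-\gamma}|e|_{(\ell)}\le\frac14|e|_{(\ell)}$. ∎

For $m\ge5$ we can take $\gamma<m$, and a cycle then needs $O(\nu N)$ block solves.

### 4.4. One smoothing step

Theorem 4.6 requires several smoothing steps even when $\kappa$ is small. For real $\lambda$, one step is then enough.

**Theorem 4.10.** *Let $\lambda\ge0$, $\kappa\le1$ and $\sigma(z)=(1+z)/2$. Then*
$$\|M^n\|_W\le C\Big(\frac1{\sqrt2}+C\sqrt\kappa\Big)^n\qquad\text{for all }n\ge1 .$$
*In particular, there is an absolute constant $c>0$ such that the cycle converges uniformly in $\lambda$, $N$, $p$, $q$ and $m$ whenever $m\le c(q+1)$.*

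*Proof.* We return to the proof of Theorem 4.5. Repeat the diagonal of $\mathsf D(s)$ on each coarse interval to form a diagonal $N\times N$ matrix, again called $\mathsf D(s)$, with zeros at the coarse nodes. Since $\kappa\le1$, we have $\sqrt\kappa\le\delta(1-s)$. So (4.8), (4.11) and Lemma 4.4 give, for $0\le s<1$,
$$\|\boldsymbol\chi_s-\mathsf D(s)d\|_2\le C\delta(1-s)\|d\|_2,\qquad\|\boldsymbol\chi_s\|_2\le C\big(\delta(s)+\delta(1-s)\big)\|d\|_2 .$$
We also have
$$\int_0^1\delta(s)\,ds\le2\sqrt\kappa,\qquad\int_0^1\lambda e^{-\lambda s}\delta(1-s)\,ds\le C\sqrt\kappa,\qquad\sum_{l\ge1}\lambda e^{-\lambda l}\le1 .$$
For the middle bound, use $\delta(1-s)\le\sqrt{2\kappa}$ for $s\le\frac12$, and $\lambda e^{-\lambda s}\le1$ for $s\ge\frac12$.

Now evaluate (4.9) at the nodes. Since $\|\boldsymbol\chi_{s+l}\|_2\le\|\boldsymbol\chi_s\|_2$, the integral over $s\ge1$ has norm at most $C\sqrt\kappa\|d\|_2$. Therefore
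$$\|\boldsymbol\eta-\Lambda d\|_2\le C\sqrt\kappa\,\|d\|_2,\qquad\Lambda:=\mathsf D(0)-\int_0^1\lambda e^{-\lambda s}\mathsf D(s)\,ds .$$
By Lemma 4.4, the entries of the diagonal matrix $\Lambda$ lie in $[0,1]$. For the pair $(1,p)$ there are no interior nodes and $1/(p+1)\le\kappa$, so the same estimate holds with $\Lambda=0$.

By Lemma 4.1 with $d=\frac12(I-RZ)\mathbf e$, the nodal vector of $Me$ for $e\in W$ is thus
$$\tfrac12(I-\Lambda+R\Lambda Z)\,\mathbf e,$$
up to an error of norm at most $C\sqrt\kappa\|\mathbf e\|_2$. This matrix has absolute row sums at most $\frac12$ and absolute column sums at most $1$, so its spectral norm is at most $1/\sqrt2$. The nodal vector of $M^ne$ therefore has norm at most $\rho^n\|\mathbf e\|_2$, where $\rho=1/\sqrt2+C\sqrt\kappa$.

Finally, Lemma 4.1 and (4.12) give $\|M^{n+1}e\|\le\frac12\|M^ne\|+C\rho^n\|e\|$. Since $\rho\ge1/\sqrt2$, this recursion implies the claim. ∎

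In the opposite regime of large $\kappa$, we can determine the spectral radius $\varrho(M)$ for $\lambda=0$. Let $\xi_q$ be the first positive zero of the Bessel function $J_{q+1/2}$.

**Theorem 4.11.** *Let $\lambda=0$ and $\sigma(z)=1-\omega+\omega z$, and fix $q\ge0$ and $\omega\in(0,1)$. Then, uniformly in $p\ge q$ and $N$,*
$$\varrho(M)=1-2\omega(1-\omega)\frac{\xi_q^2}{m^2}+o(m^{-2})\qquad\text{as }m\to\infty .$$

*Proof.* In this proof constants may depend on $q$, and $h=2/m$.

*Reduction to one coarse interval.* On $W$ we have $M=1-\omega+\omega(I-\Pi)G$. So we must study $1-\omega+\omega\zeta$ for the eigenvalues $\zeta$ of $(I-\Pi)G$. Those with $|\zeta|<\frac12$ give a modulus of at most $1-\omega/2$, and we assume $|\zeta|\ge\frac12$ from now on.

By (2.2), on each coarse interval $\Pi u$ has the same right endpoint value as $u$ and the same moments against $\mathbb P_{q-1}$. Functions in $W$ thus vanish at the coarse nodes, and the eigenvalue problem decouples. On one coarse interval, let $e_0,\dots,e_m$ be the nodal values of $e$. Then $Ge=e_{j-1}$ on $(y_{j-1},y_j]$. With $v=\Pi Ge$, the equation $\zeta e=Ge-v$ gives
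$$e_0=e_m=0,\qquad\zeta e_j=e_{j-1}-v(y_j)\quad(1\le j\le m),\tag{4.13}$$
$$\ell(\phi):=\sum_{j=1}^me_{j-1}\int_{y_{j-1}}^{y_j}\phi-\int_{-1}^1v\phi=0\quad(\phi\in\mathbb P_{q-1}).\tag{4.14}$$
If $v=0$, then $e=0$. Conversely, any solution of (4.13)–(4.14) with $0\ne v\in\mathbb P_q$ defines an eigenfunction, equal to $(e_{j-1}-v)/\zeta$ on $(y_{j-1},y_j]$.

Put $\phi_h=\phi(\cdot+h)$ and
$$\mathcal E(v,\phi):=\sum_{j=1}^m\int_{y_{j-1}}^{y_j}(v-v(y_j))\,\phi=-\frac h2\int_{-1}^1v'\phi+O\big(h^2\|v\|_\infty\|\phi\|_\infty\big).$$
Substituting (4.13) into $\ell(\phi_h)$ gives $\ell(\phi_h)-\zeta\ell(\phi)=\zeta\int v\phi-\mathcal E(v,\phi_h)$. Given (4.13), condition (4.14) therefore implies
$$\zeta\int_{-1}^1v\phi=\mathcal E(v,\phi_h)\quad(\phi\in\mathbb P_{q-1}).\tag{4.15}$$
The converse holds for $\zeta\ne1$, because translation has no eigenvalue other than one on $\mathbb P_{q-1}$.

For small $h$, (4.15) is a small perturbation of orthogonality to $\mathbb P_{q-1}$ and determines $v$ up to a factor. We normalize the Legendre coefficient of $P_q$ to one. Then $v$ is analytic in $\zeta$, and uniformly in $\zeta$
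$$v=P_q-\frac h{2\zeta}P_q'+O(h^2).\tag{4.16}$$

*The eigenvalues closest to one.* The recursion in (4.13) gives $\zeta^je_j=-\sum_{i\le j}\zeta^{i-1}v(y_i)$. With $\zeta=e^{hz}$, the condition $e_m=0$ becomes $\Phi_h(z)=0$, where
$$\Phi_h(z):=h\sum_{j=1}^me^{(j-1)hz}v(y_j)\longrightarrow\Phi(z):=\int_{-1}^1e^{z(x+1)}P_q(x)\,dx$$
locally uniformly as $h\to0$. We have $\Phi(i\xi)=e^{i\xi}i^q\sqrt{2\pi/\xi}\,J_{q+1/2}(\xi)$, and all zeros of $J_{q+1/2}$ are real [21, Chapter 10].

By Hurwitz's theorem, there are eigenvalues with $z\to i\xi_q$. Moreover, the values of $z$ that belong to eigenvalues can accumulate only at zeros of $\Phi$. They cannot accumulate at $z=0$. For $q=0$ this holds because $\Phi(0)\ne0$. For $q\ge1$, we would have $he_j+U_q(y_j)/(2q+1)\to0$ uniformly in $j$. Multiplying (4.14) by $h$ would then give $\int U_qP_{q-1}=0$, which is false. Hence
$$\min_\zeta|1-\zeta|=(\xi_q+o(1))\,h.\tag{4.17}$$

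*The moduli of the eigenvalues.* Put $d_j=e_j-e_{j-1}$ and $\Delta v=v-v(\cdot-h)$. From (4.13) we get
$$\zeta d_1=-v(y_1),\qquad d_m=-v(1),\qquad d_{j-1}=\zeta d_j+\Delta v(y_j)\quad(2\le j\le m).\tag{4.18}$$
Taking squared moduli and summing gives
$$(1-|\zeta|^2)\|d\|_2^2=|v(1)|^2-|v(y_1)|^2+2\operatorname{Re}\Big(\zeta\sum_{j=2}^md_j\overline{\Delta v(y_j)}\Big)+\sum_{j=2}^m|\Delta v(y_j)|^2 .$$
By (4.16), the first two terms on the right together equal $2hP_q'(1)\operatorname{Re}(1-1/\zeta)+O(h^2)$. Summation by parts gives
$$\zeta\sum_{j=2}^md_j\overline{\Delta v(y_j)}=v(y_1)\overline{\Delta v(y_1)}-\zeta\sum_{j=1}^me_{j-1}\int_{y_{j-1}}^{y_j}\phi,\qquad\phi:=\overline{\Delta v'}=O(h).$$
By (4.14) and (4.15), the subtracted term is $\mathcal E(v,\phi_h)=O(h^2)$. So the third and fourth terms on the right together equal
$$2hP_q(-1)P_q'(-1)+h\int_{-1}^1(P_q')^2+O(h^2).$$
The terms of order $h$ cancel, since $\int(P_q')^2=[P_qP_q']_{-1}^1=-2P_q(-1)P_q'(-1)$. We conclude that
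$$(1-|\zeta|^2)\|d\|_2^2=O\big(h|1-\zeta|+h^2\big).$$

Suppose that $|\zeta|\ge1-2\xi_qh$. Then (4.18) gives $|d_m|=1+O(h)$ and $|d_{j-1}|\ge(1-2\xi_qh)|d_j|-Ch$. So $|d_j|\ge\frac12$ for a fixed proportion of the indices, and $\|d\|_2^2\ge c/h$. With (4.17) we obtain
$$\big|1-|\zeta|^2\big|\le Ch|1-\zeta|^2 .$$
This applies to every eigenvalue with $|\zeta|\ge1$, and to the eigenvalue closest to one. The identity
$$|1-\omega+\omega\zeta|^2=1-\omega(1-|\zeta|^2)-\omega(1-\omega)|1-\zeta|^2$$
and (4.17) now give $\varrho(M)^2=1-\omega(1-\omega)\xi_q^2h^2+o(h^2)$, which is the claim. ∎

## 5. Example

For $\lambda=0$ and the two lowest degrees, equations (4.13) and (4.15) can be solved by hand.

For $q=0$, the nonzero eigenvalues $\zeta$ are the $m$-th roots of unity other than one. So $\varrho(M)=\cos(\pi/m)$ for $\omega=\frac12$ and $m\ge3$, in agreement with $\xi_0=\pi$.

For $q=1$, we find $v=x-1/(m\zeta)$, and the eigenvalues $\zeta\notin\{0,1\}$ are the roots of
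$$\sum_{j=0}^{m-1}\big(1+j(m-j)\big)\zeta^j .$$

By Theorem 4.11, the ratio of the convergence rates $-\log\varrho(M)$ for the coarse degrees $q$ and $0$ tends to $(\xi_q/\pi)^2$ as $m\to\infty$. The table gives rounded values.

| $q$ | 0 | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\xi_q$ | 3.142 | 4.493 | 5.763 | 9.356 | 15.03 | 25.96 |
| $(\xi_q/\pi)^2$ | 1 | 2.05 | 3.37 | 8.87 | 22.9 | 68.3 |

Since $\xi_q\sim q$, the leading term in Theorem 4.11 is of order $\kappa^{-2}$, which is the scaling of Theorems 4.6 and 4.8.

## 6. Conclusions

For the sectorial model problem on uniform grids, the smoothing that DG time multigrid needs is determined, up to constants, by the number $\kappa=m/(q+1)$ of fine steps per coarse unknown. Damped block Jacobi needs a number of steps of order $(1+\kappa)^2$. Its averaged version needs a number of order $1+\kappa$, which is optimal among polynomial smoothers. With a bounded number of smoothing steps, a coarse grid of degree $p$ can therefore have $N/(p+1)$ sequential steps in place of $N/2$.

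We have not optimized the constants in Theorems 4.6 and 4.10, so these results give the scaling and not the best factor $m$ for a given degree. Theorem 4.11 is exact to leading order, but only for $\lambda=0$ and fixed $q$. It remains open whether one damped step gives convergence for all $m$, $q$ and $\lambda\ge0$, and whether Corollary 4.9 holds with a cycle index independent of $m$. Coarsening in space and purely imaginary $\lambda$ are not covered.
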